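\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Dispersion of Joint Source-Channel Coding with Limited Randomness for Worst-Case Sources and Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Tan and Motani found the dispersion of a joint source-channel code built from random Gaussian codebooks. Averaged over their ensemble, performance depends on the source and the noise only through their energies. We determine how much randomness such a guarantee needs. The two energy budgets are distributed as in their memoryless model, with finite sixth moments, and the sequences are otherwise worst-case. We optimize over all power-constrained codes whose only randomness is a shared key. For a growing key entropy $(\theta+o(1))\frac12\log n$, where $n$ is the blocklength, we find the limiting excess-distortion probability at second-order rates in closed form. Under this criterion, their dispersion for spherical channel codebooks cannot be improved, and it is attained exactly when $\theta\ge1$. For a target probability below $1/2$, using only $K$ codes costs $\Theta(n/K)$ source symbols, up to $O(\log n)$, so the dispersion is attained if and only if $K/\sqrt n\to\infty$. In contrast, $o(n)$ independent draws of their spherical nearest neighbor code have worst-case excess-distortion probability tending to one. The saving comes from a decoder that also consults the codebooks that the key did not select.
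\end{abstract}

\section{Introduction}
A joint source-channel code carries $k$ source symbols over $n$ channel uses and is judged by the probability that the distortion exceeds a level $D$. Shannon~\cite{shannon} showed that the best ratio $k/n$ tends to the capacity divided by the rate-distortion function. At a fixed excess-distortion probability, $k$ differs from its first-order value by an amount of order $\sqrt n$, whose coefficient is determined by the \emph{dispersion}~\cite{wik,kv}.

Our starting point is the work of Zhou, Tan and Motani~\cite{ztm}. Building on Lapidoth~\cite{lap96,lap97} and on Scarlett, Tan and Durisi~\cite{std}, they studied a scheme, called NN-JSCC, that combines Gaussian codebooks with nearest neighbor rules. They found the exact dispersion of this ensemble for every memoryless source and additive noise with finite sixth moments. One formula covers all these distributions because of rotational symmetry: once the codebooks are averaged out, only the energies of the two sequences matter. This symmetry belongs to the ensemble, which is a continuum of codes, and not to its members.

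We ask how far this result can be improved, in two directions. Can another ensemble give a better guarantee that depends only on the two energies? And how small can the ensemble be made before the guarantee deteriorates? To second order, the answer to the first question is no. The answer to the second is about $\sqrt n$ codes.

\subsection{Main Contributions and Related Works}
All our results concern the worst-case criterion of Section~\ref{sec:setup}, in which the key is the only randomness of the system.
\begin{enumerate}
\item We find the exact second-order tradeoff between rate, excess-distortion probability and key entropy, for any key entropy that tends to infinity (Theorem~\ref{th:second}). The converse holds for all codes, digital or analog. It shows that the dispersion of~\cite{ztm} for spherical channel codebooks, known there to be ensemble-tight, is minimax optimal. Attaining it takes $(\frac12+o(1))\log n$ nats of key.

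\item For a target probability below $1/2$ and every $K$, we determine the cost of having only $K$ codes, up to constant factors and an $O(\log n)$ term (Theorem~\ref{th:size}). Our channel is a Gaussian arbitrarily varying channel (AVC)~\cite{hn} without background noise, under a maximal error criterion, and the closest earlier work concerns AVCs. Ahlswede's elimination technique~\cite{ahl} reduces an ensemble for a discrete AVC to $n^2$ codes by sampling. For the Gaussian AVC, Sarwate and Gastpar~\cite[Theorem 2]{sg} showed that $K/n\to\infty$ suffices at fixed rates below capacity. Kosut and Kliewer attained the dispersion of a class of discrete AVCs with $O(\log n)$ shared bits~\cite{kk17}, and treated keyless codes under average error~\cite{kk18}. Logarithmic lower bounds on the key length are known for the stronger adversary that sees the transmitted codeword~\cite{lang}. We attain the dispersion with about the square root of the number of codes used in~\cite{sg} to attain capacity, and we prove that this order is necessary.

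\item We show that sampling $o(n)$ spherical NN-JSCC codes fails at every second-order rate (Theorem~\ref{th:nn}). Our construction keeps spherical channel codebooks and the unequal protection of power classes from~\cite{csiszar,wik,ztm}, but it replaces the decoder. A candidate message is tested by ranking its codeword among its codewords under the other keys, in the spirit of Monte Carlo tests~\cite{dwass}. Conflicts between candidates are settled by a smallest-last ordering~\cite{mb}. We analyze this ordering with a tree-counting argument of the kind used by Beck~\cite{beck}, together with codebook properties similar to those of Csisz\'ar and Narayan~\cite{cn}. The converse combines the change of measure in~\cite[Theorem 1]{kv} with noise that is rescaled along the possible channel inputs.
\end{enumerate}

\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states and discusses the three theorems, which are proved in Sections~\ref{sec:p1}, \ref{sec:p2} and~\ref{sec:p3}. The Appendix contains the combinatorial part of the construction.

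\section{The Joint Source-Channel Coding Setup}\label{sec:setup}
\subsection{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $[1:K]=\{1,\dots,K\}$, and $\rQ$ is the standard Gaussian tail function. The letter $c$ denotes a sufficiently large constant that may change from line to line. Constants, including those in $O(\cdot)$, depend only on $P$, $D$ and the laws of $S$ and $Z$ below, and in Section~\ref{sec:p2} also on $\varepsilon$. Throughout, $n$ is sufficiently large.

\subsection{System Model}
Let $S$ and $Z$ be real random variables with finite sixth moments and
\[
\E[S^2]=\sigma^2,\qquad \E[S^4]=\zeta_{\rm s},\qquad \E[Z^2]=1,\qquad \E[Z^4]=\zeta_{\rm c}.
\]
Fix $P>0$ and $D\in(0,\sigma^2)$. The \emph{energy budgets} of the source and the noise are
\[
A:=\sum_{i=1}^kS_i^2,\qquad B:=\sum_{i=1}^nZ_i^2,
\]
where the $S_i$ and $Z_i$ are mutually independent copies of $S$ and $Z$.

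\begin{definition}
A \emph{$(k,n)$-code} is a pair of Borel maps $f:\bbR^k\to\bbR^n$ and $\phi:\bbR^n\to\bbR^k$ with $\|f(s)\|^2\le nP$ for all $s$. It \emph{fails} on $(s,z)\in\bbR^k\times\bbR^n$ if $\|s-\phi(f(s)+z)\|^2>kD$. An \emph{ensemble} is a jointly measurable family of codes $(f_j,\phi_j)$ together with a random key $J$. Its \emph{size} is the number of values of $J$, which need not be equally likely. Its \emph{entropy} is $H(J)$, taken to be infinite if $J$ is not discrete.
\end{definition}

The \emph{worst-case excess-distortion probability} of an ensemble is
\begin{equation}\label{eq:pe}
\Pe:=\E[e(A,B)],\qquad e(a,b):=\sup_{\|s\|^2\le a,\ \|z\|^2\le b}\Pr\{(f_J,\phi_J)\text{ fails on }(s,z)\}.
\end{equation}
Since $e$ is monotone in each argument, the expectation exists as an iterated integral.

\subsection{Motivation for and Remarks on the System Model}
The quantity $\Pe$ bounds the excess-distortion probability of the memoryless model in~\cite{ztm}. It also bounds that of every other source-noise pair with the same joint law of energies, provided that the pair is independent of the key. If $S^2$ and $Z^2$ are constant, then $\Pe$ is simply the worst case over $\|s\|^2\le k\sigma^2$ and $\|z\|^2\le n$. We use balls rather than spheres in~\eqref{eq:pe} because a decoder that knows the noise energy exactly can separate any finite number of random codewords.

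Our converses are about~\eqref{eq:pe}. They do not apply to one fixed memoryless pair, for which some single code is as good as the ensemble average. They do apply if the key is private to the encoder, since the decoder may ignore it. Unlimited private randomness, as in~\cite{hjbj}, is outside the model.

For later comparison we recall the NN-JSCC ensemble. Source sequences with $\big|\|s\|^2/(k\sigma^2)-1\big|<\sqrt{(\log k)/k}$ are divided by energy into $O(\sqrt{k\log k})$ classes. Class $i$ has $M_i$ source codewords, which are spherical or i.i.d.\ Gaussian, and $M_i$ channel codewords. All codewords are independent. The encoder finds the nearest source codeword in the class of $s$ and sends the channel codeword with the same index. Given $y$, the decoder minimizes $\|x-y\|^2+2\log M_i$ over all classes $i$ and their channel codewords $x$, and outputs the corresponding source codeword. We consider channel codewords that are uniform on the sphere of radius $\sqrt{nP}$, since these satisfy the power constraint.

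\subsection{Definitions}
\begin{definition}
Let $\mathrm P^*_{\rm ent}(k,n,H)$ and $\mathrm P^*_{\rm size}(k,n,K)$ be the infima of $\Pe$ over ensembles of entropy at most $H$ and of size at most $K$, respectively. Let $k^*(n,K,\varepsilon)$ be the largest $k$ for which an ensemble of size at most $K$ has $\Pe\le\varepsilon$, or zero if there is none. The values $H=\infty$ and $K=\infty$ impose no restriction.
\end{definition}

\section{Main Results and Discussions}\label{sec:main}
\subsection{Preliminaries}
Put $\rC:=\frac12\log(1+P)$, $\rR:=\frac12\log(\sigma^2/D)$, $\rho^*:=\rC/\rR$ and
\[
\rV_{\rm s}:=\frac{\zeta_{\rm s}-\sigma^4}{4\sigma^4},\qquad
\rV_{\rm z}:=\frac{P^2(\zeta_{\rm c}-1)}{4(P+1)^2},\qquad
\rV_0:=\frac{P}{(P+1)^2}.
\]
We need two dispersions,
\[
\rV_{\rm sp}:=\frac{\rho^*\rV_{\rm s}+\rV_{\rm z}+\rV_0}{\rR^2},\qquad
\rV_{\rm en}:=\frac{\rho^*\rV_{\rm s}+\rV_{\rm z}}{\rR^2}.
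\]
The first is the mismatched dispersion in~\cite[Theorem 1]{ztm} for spherical channel codebooks. The second keeps only the part caused by the two energies. Define
\[
\varepsilon_1(L):=\rQ\Big(\frac{L}{\sqrt{\rV_{\rm sp}}}\Big),\qquad
\varepsilon_0(L):=\frac12+\frac12\rQ\Big(\frac{L}{\sqrt{\rV_{\rm en}}}\Big).
\]
If $\rV_{\rm en}=0$, we set $\varepsilon_0(L)=1/2$ for $L>0$ and $\varepsilon_0(L)=1$ for $L<0$. In all cases $\varepsilon_0(L)>\varepsilon_1(L)$.

\subsection{Second-Order Asymptotics}
\begin{theorem}\label{th:second}
Fix $L\in\bbR$, with $L\neq0$ if $\rV_{\rm en}=0$, and let $k_n=\lfloor n\rho^*-L\sqrt n\rfloor$.
\begin{enumerate}
\item If $H_n\to\infty$ and $\min\{2H_n/\log n,\,1\}\to\theta$, then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\mathrm P^*_{\rm ent}(k_n,n,H_n)=\theta\,\varepsilon_1(L)+(1-\theta)\,\varepsilon_0(L).
\end{equation}
\item If $K_n\to\infty$, then
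\[
\lim_{n\to\infty}\mathrm P^*_{\rm size}(k_n,n,K_n)=
\begin{cases}\varepsilon_0(L)&\text{if }K_n/\sqrt n\to0,\\ \varepsilon_1(L)&\text{if }K_n/\sqrt n\to\infty.\end{cases}
\]
\end{enumerate}
The values $H_n=\infty$ and $K_n=\infty$ are allowed.
\end{theorem}
Section~\ref{sec:p1} contains the proof. We comment on the statement.

First, with an unlimited key the limit is $\varepsilon_1(L)$, the value found in~\cite{ztm}. The fourth-moment terms in that result are therefore unavoidable for any guarantee that depends only on the energies.

Second, \eqref{eq:main} can be inverted. If $\varepsilon_1(L)<\varepsilon<\varepsilon_0(L)$, the least key entropy that permits $\Pe\le\varepsilon$ is
\[
\Big(\frac{\varepsilon_0(L)-\varepsilon}{\varepsilon_0(L)-\varepsilon_1(L)}+o(1)\Big)\frac{\log n}{2}.
\]
A target $\varepsilon<1/2$ can be met at some finite $L$ if and only if $\theta>1-2\varepsilon$.

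Third, the theorem separates the roles of the terms in $\rV_{\rm sp}$. The term $\rV_0$ comes from the inner product of the channel input and the noise, and it takes a large ensemble to make this inner product behave randomly. With $K$ codes, the possible inputs for a given source sequence span at most $K$ dimensions. Rescaling the noise in this subspace by a constant factor moves the information density by order $\sqrt n$, but makes the noise more predictable by only $O(K)$ nats. This explains the threshold.

Finally, the limit is the same throughout the range $1\ll K\ll\sqrt n$. An ensemble that grows arbitrarily slowly is as good as one with $n^{0.49}$ codes.

\subsection{The Cost of a Finite Ensemble}
\begin{theorem}\label{th:size}
Fix $\varepsilon\in(0,1/2)$ and let $\bar k:=n\rho^*-\sqrt{n\rV_{\rm sp}}\,\rQ^{-1}(\varepsilon)$. There are constants $c_1,c_2,n_0>0$ such that, for all $n\ge n_0$ and all $1\le K\le\infty$,
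\begin{equation}\label{eq:size}
c_1\frac nK-c_2\log n\ \le\ \bar k-k^*(n,K,\varepsilon)\ \le\ c_2\frac nK+c_2\log n.
\end{equation}
In particular, $k^*(n,K_n,\varepsilon)=\bar k+o(\sqrt n)$ if and only if $K_n/\sqrt n\to\infty$.
\end{theorem}
The proof is in Section~\ref{sec:p2}. The theorem covers the critical sizes $K\sim\kappa\sqrt n$, where the second-order coding rate is finite and exceeds that of~\cite{ztm} by $\Theta(1/\kappa)$. We do not determine its exact value there.

\subsection{Nearest Neighbor Decoding}
\begin{theorem}\label{th:nn}
Fix $L\in\bbR$ and let $k=\lfloor n\rho^*-L\sqrt n\rfloor$. Draw $K_n=o(n)$ codes independently from the NN-JSCC ensemble with spherical channel codebooks and any sizes $M_i$, and let the key be uniform on them. Then $\Pe\to1$ in probability.
\end{theorem}
The proof is in Section~\ref{sec:p3}. Sampling from this ensemble thus needs a key that is asymptotically at least twice as long as the optimal one.

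\section{Proof of Second-Order Asymptotics (Theorem~\ref{th:second})}\label{sec:p1}
\subsection{Preliminaries}
\subsubsection{Spherical Estimates}
Let $U$ be uniform on the unit sphere of $\bbR^n$ and put $\rQ_n(v):=\Pr\{\sqrt n\,U_1\ge v\}$. We use the standard cap bounds
\begin{equation}\label{eq:cap}
\frac{\sin^{n-1}\psi}{c\sqrt n}\le\Pr\{U_1\ge\cos\psi\}\le\sin^{n-1}\psi,\qquad 0\le\psi\le\pi/2,
\end{equation}
which give $\rQ_n(v)\le e^{-v^2/4}$ for $v\ge0$. We also use
\begin{equation}\label{eq:gauss}
\sup_v|\rQ_n(v)-\rQ(v)|=O(1/n),\qquad \sup_v|\rQ(\kappa v)-\rQ(v)|\le|\kappa-1|\quad(\kappa\ge1/2).
\end{equation}
The first estimate is from~\cite{df}, and the second follows by differentiating in $\kappa$.

\subsubsection{The Information Density}
The log-likelihood ratio of $\mathcal N(x,I_n)$ to $\mathcal N(0,(1+P)I_n)$ is
\[
\imath(x;y):=n\rC+\frac{\|y\|^2}{2(P+1)}-\frac{\|y-x\|^2}{2}.
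\]
For $\|x\|^2=nP$ we have
\begin{equation}\label{eq:dens}
\imath(x;x+z)=n\rC-\frac{P(\|z\|^2-n)}{2(P+1)}+\frac{\ip xz}{P+1}.
\end{equation}
For such $x$, let $\psi$ be the smaller of $\pi/2$ and the angle between $x$ and $y$. Maximizing over $\|y\|$ and using $1-u\le-\log u$ gives
\[
\imath(x;y)\le n\rC+\frac n2\big(1-(P+1)\sin^2\psi\big)\le-n\log\sin\psi.
\]
Hence, for $X=\sqrt{nP}\,U$ and every fixed $y$, \eqref{eq:cap} gives $\Pr\{\imath(X;y)\ge v\}\le e^{-v(n-1)/n}$. It follows that, for $v\ge0$,
\begin{equation}\label{eq:rcu}
\E\big[\min\{1,e^{\imath(X;y)-v}\}\big]=\int_0^\infty e^{-u}\Pr\{\imath(X;y)\ge v-u\}\,\mathrm du\le(ve^{v/n}+1)e^{-v}.
\end{equation}

\subsubsection{The Margin}
Define the \emph{margin} of a pair of budgets by
\[
t(a,b):=\frac1{\sqrt{n\rV_0}}\Big(n\rC-\frac k2\log\frac a{kD}-\frac{P(b-n)}{2(P+1)}\Big).
\]
Let $\calK_n$ be the set of integers in $[n\rho^*/2,\ n\rho^*+n^{2/3}]$. Let $\calT$ be the set of $(a,b)$ with $|a-k\sigma^2|\le w\sqrt{n\log n}$ and $|b-n|\le w\sqrt{n\log n}$, where $w$ is a large fixed constant.

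\begin{lemma}\label{lem:clt}
Write $L=(n\rho^*-k)/\sqrt n$. Uniformly over $k\in\calK_n$, we have $\Pr\{(A,B)\notin\calT\}=O(n^{-1/2})$ and
\begin{equation}\label{eq:clt}
\E[\rQ(t(A,B))]=\varepsilon_1(L)+O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
The variables $t(A,B)-\rR L/\sqrt{\rV_0}$ are uniformly bounded in probability. If $L$ stays bounded, they converge in law to $\mathcal N(0,\rR^2\rV_{\rm en}/\rV_0)$.
\end{lemma}
\begin{proof}
Each of $A$ and $B$ is either constant or satisfies the Berry--Esseen theorem, which proves the first claim for large $w$. On $\calT$, Taylor expansion shows that $t(A,B)$ is within $O(\log n/\sqrt n)$ of
\[
\tilde t:=\frac{\rR L}{\sqrt{\rV_0}}-\frac1{\sqrt{n\rV_0}}\Big(\frac{A-k\sigma^2}{2\sigma^2}+\frac{P(B-n)}{2(P+1)}\Big).
\]
The variance of $\tilde t$ is $(k\rV_{\rm s}+n\rV_{\rm z})/(n\rV_0)$, and its distribution function is within $O(n^{-1/2})$ of the Gaussian one with the same mean and variance. This proves the last two claims and gives
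\[
\E[\rQ(\tilde t)]=\rQ\Big(\frac{\rR L}{\sqrt{(k/n)\rV_{\rm s}+\rV_{\rm z}+\rV_0}}\Big)+O(n^{-1/2}).
\]
Replacing $k/n$ by $\rho^*$ changes the right side by $O(L^2e^{-L^2/c}/\sqrt n)=O(n^{-1/2})$.
\end{proof}

Fix $L$ and $k=k_n$ as in Theorem~\ref{th:second}. Then $t(A,B)$ converges in law to a possibly degenerate Gaussian variable $T$ with
\begin{equation}\label{eq:T}
\Pr\{T=0\}=0,\qquad \E[\rQ(T)]=\varepsilon_1(L),\qquad \tfrac12+\tfrac12\Pr\{T<0\}=\varepsilon_0(L).
\end{equation}

\subsection{Achievability Proof}
The next lemma supplies the codes for both Theorems~\ref{th:second} and~\ref{th:size}.

\begin{lemma}\label{lem:ach}
Let $k\in\calK_n$ and $K\in[1:n]$. There are $K$ codes with the following properties. Let $F(s,z)$ be the number of them that fail on $(s,z)$. Whenever $(a,b)\in\calT$, $\|s\|^2\le a$, $\|z\|^2\le b$ and $t=t(a,b)$:
\begin{enumerate}
\item[(a)] $F(s,z)\le K\big(\rQ(t)+c\log n/\sqrt n\big)+c\sqrt n$;
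\item[(b)] if $t\ge c\log n/\sqrt n$, then $F(s,z)+F(s,-z)\le K+c$;
\item[(c)] if $l\in[1:K]$ and $t\ge c\big(\sqrt{\log(eK/l)}+\sqrt n/l\big)$, then $F(s,z)\le l+c$.
\end{enumerate}
\end{lemma}

We first deduce the direct part of the theorem. Put a uniform key on the codes of Lemma~\ref{lem:ach}, and call this the \emph{plain} ensemble. By part (a) and Lemma~\ref{lem:clt},
\begin{equation}\label{eq:plain}
\Pe\le\varepsilon_1(L)+c\Big(\frac{\sqrt n}K+\frac{\log n}{\sqrt n}\Big).
\end{equation}
Taking $K=\min\{K_n,n\}$ handles the case $K_n/\sqrt n\to\infty$.

Next, fix $K_0$ and apply the lemma with $K=K_0$. Add the reflections $s\mapsto-f_j(s)$, $y\mapsto\phi_j(-y)$, and put a uniform key on all $2K_0$ codes. A reflected code fails on $(s,z)$ exactly when the original fails on $(s,-z)$. By part (b) and~\eqref{eq:T}, this \emph{reflected} ensemble has
\[
\limsup_{n\to\infty}\Pe\le\varepsilon_0(L)+c/K_0.
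\]
Letting $K_0\to\infty$ handles the other case of part 2).

For part 1), take $\theta'\in[0,\theta)$, or $\theta'=0$ if $\theta=0$. With probability $\theta'$ use the plain ensemble with $K=\lceil\sqrt n\log n\rceil$, and otherwise use the reflected one. The key entropy is at most $\theta'\log K+\log(4K_0)$, which is eventually below $H_n$. The function $e$ of a mixture is at most the mixture of the two functions $e$. Letting $K_0\to\infty$ and $\theta'\to\theta$ proves the upper bound in~\eqref{eq:main}.

\begin{proof}[Proof of Lemma~\ref{lem:ach}]
\emph{Messages.} Call an integer $i$ a \emph{level} if $|i-k\sigma^2|\le n^{2/3}$, and let $N$ be the number of levels. Rogers~\cite{rogers} proved that, for $k\ge9$ and $1<u<k$, a ball of radius $u$ in $\bbR^k$ can be covered by at most $ck^{5/2}u^k$ unit balls. For each level $i$, cover the ball $\|s\|^2\le i$ by $M_i\le ck^{5/2}(i/(kD))^{k/2}$ balls of radius $\sqrt{kD}$.

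A \emph{message} $m$ consists of a level $i$ and one of its balls. Put $h(m):=\log(NM_i)$, and let $\calM$ be the set of messages. Then
\begin{equation}\label{eq:kraft}
\sum_{m\in\calM}e^{-h(m)}=1,\qquad \log|\calM|\le\max_mh(m)\le n\rC+O(n^{2/3}).
\end{equation}
Map $s$ to the first ball that contains it at the least level $i\ge\|s\|^2$, or to a fixed message if there is no such level. Under the hypotheses of the lemma $i\le a+1$, so the message of $s$ satisfies
\begin{equation}\label{eq:hm}
h(m)\le\frac k2\log\frac a{kD}+c\log n.
\end{equation}

\emph{Encoders.} For $j\in[1:K]$ and $m\in\calM$, draw $X_j(m)$ independently and uniformly from the sphere of radius $\sqrt{nP}$. Round each coordinate toward zero to obtain a point $\hat X_j(m)$ of the lattice $\mathbb L:=n^{-1}\mathbb Z^n$. Encoder $j$ sends $\hat X_j(m)$, which satisfies the power constraint. Write $\lfloor\cdot\rfloor$ for coordinatewise rounding down to $\mathbb L$. Both roundings move a vector by at most $n^{-1/2}$, and
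\begin{equation}\label{eq:round}
\lfloor\hat X_j(m)+z\rfloor=\hat X_j(m)+\lfloor z\rfloor.
\end{equation}

\emph{The rank test.} Fix $\alpha\in(0,1/4)$ such that
\begin{equation}\label{eq:alpha}
(1-4\alpha)^2(1+P)>1+\alpha.
\end{equation}
A \emph{hypothesis} is a pair $(m,z)\in\calM\times\mathbb L$ with $\beta:=\|z\|^2\le(1+\alpha)n$. For a hypothesis, put
\[
\xi_j:=\frac{\ip{X_j(m)}z}{P+1},\qquad g_m(\beta):=n\rC-\frac{P(\beta-n)}{2(P+1)}-h(m)-5\log n.
\]
For $\beta>0$, let $\ell(m,\beta)$ be the least integer $\ell\ge1$ such that
\begin{equation}\label{eq:ell}
\Pr\Big\{\mathrm{Bin}\Big(K,\rQ_n\Big(\frac{g_m(\beta)+u}{\sqrt{\beta\rV_0}}\Big)\Big)\ge\ell\Big\}\le e^{-u}\quad\text{for all }u>0.
\end{equation}
The value $K+1$ always qualifies. Key $j$ \emph{passes} for $(m,z)$ if
\begin{equation}\label{eq:pass}
g_m(\beta)+\xi_j\ge0\qquad\text{or}\qquad|\{j'\ne j:\xi_{j'}\le\xi_j\}|\ge\ell(m,\beta).
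\end{equation}
By~\eqref{eq:kraft} we have $g_m(0)>0$, so every key passes when $\beta=0$. When $\beta>0$, sorting the $\xi_j$ shows that at most $\ell(m,\beta)$ keys do not pass, whatever the direction of $z$. The reason for the second test is that noise which opposes many codewords of $m$ is itself evidence for $m$.

\emph{Decoders.} A \emph{slot} is a pair $(j,y)\in[1:K]\times\mathbb L$. The $j$-th slot of the hypothesis $(m,z)$ is $(j,\hat X_j(m)+z)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:slots}
There is an integer $r$, depending only on $P$, for which the following holds with probability tending to one, uniformly in $k$ and $K$. Each slot can be assigned to at most one hypothesis in such a way that every hypothesis receives its $j$-th slot for all but at most $4r$ of its passing keys $j$.
\end{lemma}

Fix such codewords and such an assignment. If $(j,\lfloor y\rfloor)$ is assigned to a hypothesis, decoder $j$ outputs the center of the ball in its message. Otherwise it outputs zero.

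\emph{Counting failures.} Let $(s,z)$ be as in Lemma~\ref{lem:ach}, let $m$ be the message of $s$, and put $\beta=\|\lfloor z\rfloor\|^2\le b+3$. By~\eqref{eq:round}, $F(s,z)$ is at most $4r$ plus the number of keys that do not pass for $(m,\lfloor z\rfloor)$.

By~\eqref{eq:hm}, $g_m(\beta)\ge g_m(b+3)\ge\sqrt{n\rV_0}\,t-c\log n$. If $\ip{X_j(m)}z\ge0$, then $\xi_j\ge-1$, so key $j$ passes under the assumption of (b). For each $j$ this happens for at least one of $z$ and $-z$. This proves (b).

For (a) and (c) we may assume $\beta>0$. Since $g_m$ is affine and decreasing with $g_m(0)>0$, the function $g_m(\beta)/\sqrt\beta$ is decreasing. Therefore
\begin{equation}\label{eq:tprime}
t':=\frac{g_m(\beta)}{\sqrt{\beta\rV_0}}\ge\sqrt{\frac n{b+3}}\Big(t-\frac{c\log n}{\sqrt n}\Big).
\end{equation}
For $u>0$ write $v=u/\sqrt{\beta\rV_0}$, $q=\rQ_n(t')$ and $p=\rQ_n(t'+v)$.

The density $\varphi_n$ of $\sqrt n\,U_1$ is symmetric and log-concave with variance one. Hence its hazard rate is increasing and $\varphi_n(0)\ge1/\sqrt{12}$. In the interior of its support,
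\[
\frac{\varphi_n}{\rQ_n(1-\rQ_n)}\ge\frac{\varphi_n}{\min\{\rQ_n,1-\rQ_n\}}\ge2\varphi_n(0)\ge\frac1{\sqrt3}.
\]
If $p>0$ and $q<1$, integration gives $\lambda:=\log\frac{q(1-p)}{p(1-q)}\ge v/\sqrt3$. For $\ell\ge Kq+\sqrt{3\beta\rV_0}$, the Chernoff bound then gives
\[
\Pr\{\mathrm{Bin}(K,p)\ge\ell\}\le e^{-\lambda\ell}(1-p+pe^\lambda)^K=e^{-\lambda(\ell-Kq)-KD_{\rm b}(q\|p)}\le e^{-u},
\]
where $D_{\rm b}$ is the binary relative entropy. If $p=0$ or $q=1$, the probability is zero. Thus $\ell(m,\beta)\le K\rQ_n(t')+c\sqrt n$, and (a) follows from~\eqref{eq:gauss} and~\eqref{eq:tprime}.

Under the assumption of (c), \eqref{eq:tprime} gives $t'\ge2\sqrt{\log(eK/l)}$ and $lt'\ge2\sqrt{\beta\rV_0}$. Hence
\[
\Pr\{\mathrm{Bin}(K,p)\ge l\}\le(eK/l)^le^{-l(t'+v)^2/4}\le e^{-lt'v/2}\le e^{-u}.
\]
So $\ell(m,\beta)\le l$, which proves (c).
\end{proof}

\subsection{Converse Proof}
The next lemma measures the effect of rescaling the noise by a factor $\tau$ along the inputs of a chosen set of keys.

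\begin{lemma}\label{lem:con}
Consider any ensemble with any $k\ge1$. Let $a>0$ and $|b-n|\le w\sqrt{n\log n}$. Let $\calH$ be a set of at most $d$ keys, where $d\in[1:n]$. For $\tau>0$ and $1\le\nu\le\log n$, put
\[
\Lambda:=\frac d2(\tau^2-1-2\log\tau)+c|\tau^2-1|(\sqrt{d\nu}+\nu),\qquad \omega:=\frac{|\tau^2-1|(d+\nu)}n.
\]
There are numbers $\tau_j$ between $1$ and $\tau$, with $\tau_j=\tau$ for $j\in\calH$, such that
\[
e(a,b)\ge\E\Big[\rQ\Big(\frac1{\tau_J}\Big(t(a,b)+\frac{\Lambda+c\log n}{\sqrt{n\rV_0}}\Big)\Big)\Big]-c\Big(\omega+e^{-\nu}+\sqrt{\frac{\log n}n}\Big).
\]
\end{lemma}

Taking $\tau=1$ and $\nu=\log n$ gives
\begin{equation}\label{eq:base}
e(a,b)\ge\rQ(t(a,b))-c\log n/\sqrt n.
\end{equation}
With Lemma~\ref{lem:clt}, this shows that $\liminf\Pe\ge\varepsilon_1(L)$ for all ensembles. This settles the cases $\theta=1$ and $K_n/\sqrt n\to\infty$.

Suppose that $\theta<1$. Let $\calH$ consist of the keys of probability at least $(\log n)/\sqrt n$. Then $|\calH|=o(\sqrt n)$. Moreover $H_n\ge\Pr\{J\notin\calH\}\log(\sqrt n/\log n)$, so $\Pr\{J\in\calH\}\ge1-\theta-o(1)$. In the case $K_n=o(\sqrt n)$ of part 2), let $\calH$ contain all keys. The same two properties then hold with $\theta=0$.

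Fix $M>1$. Apply Lemma~\ref{lem:con} with $d=\max\{|\calH|,1\}$ and $\nu=\log n$, taking $\tau=M$ if $t=t(a,b)\ge0$ and $\tau=1/M$ otherwise. Then $\Lambda=o(\sqrt n)$ and $\omega=o(1)$. In both cases $\rQ(t/\tau_j)\ge\rQ(t)$ for every $j$. Define $G_M(t)=\rQ(t/M)$ for $t\ge0$ and $G_M(t)=\rQ(Mt)$ for $t<0$. Since $G_M\ge\rQ$, we obtain, uniformly on $\calT$,
\[
e(a,b)\ge\theta\rQ(t)+(1-\theta)G_M(t)-o(1).
\]
The function $G_M$ is bounded and continuous, so $\liminf\Pe\ge\theta\varepsilon_1(L)+(1-\theta)\E[G_M(T)]$. As $M\to\infty$, \eqref{eq:T} gives $\E[G_M(T)]\to\varepsilon_0(L)$. This proves the converse.

\begin{proof}[Proof of Lemma~\ref{lem:con}]
We may assume that every input has energy exactly $nP$. Indeed, one can append a coordinate that raises the energy to $(n+1)P$ and is ignored by the decoder. This leaves $e(a,b)$ unchanged, and the change from $n$ to $n+1$ is absorbed by the constants.

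\emph{The source sequence.} Put $h=\frac k2\log\frac a{kD}$, and let $\vartheta$ be a threshold to be fixed below. Let $\tilde S$ be uniform on the ball $\|s\|^2\le a$, let $G\sim\mathcal N(0,I_n)$, and let $\bar Y\sim\mathcal N(0,(1+P)I_n)$. Take these variables and $J$ to be independent. Let $\mathcal E(s,z)$ be the event that code $J$ does not fail on $(s,z)$ and $\imath(f_J(s);f_J(s)+z)\le\vartheta$. A change of measure and a comparison of volumes give
\[
\Pr\{\mathcal E(\tilde S,G)\}\le e^\vartheta\Pr\{\|\tilde S-\phi_J(\bar Y)\|^2\le kD\}\le e^{\vartheta-h}.
\]
Fix $s$ in the ball with $\Pr\{\mathcal E(s,G)\}\le e^{\vartheta-h}$, and write $x_j=f_j(s)$.

\emph{The noise.} Let $\Pi$ be the orthogonal projection onto a $d$-dimensional subspace containing $x_j$ for all $j\in\calH$. Let $W=I_n+(\tau-1)\Pi$ and $\tau_j=\|Wx_j\|/\|x_j\|$. These $\tau_j$ have the stated properties. Take
\[
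\tilde Z=\varrho\,\frac{WU}{\|WU\|},
\]
where $\varrho^2$ is uniform on $[b-1,b]$ and $\varrho,U,J$ are independent. With $\chi=n\|\Pi U\|^2$, we have $\|WU\|^2=1+(\tau^2-1)\chi/n$.

A chi-square variable with $d$ degrees of freedom lies within $2\sqrt{d\nu}+2\nu$ of $d$ with probability at least $1-2e^{-\nu}$~\cite[Lemma 1]{lm}. Representing $U$ as a normalized Gaussian vector and applying this bound twice, we see that the event
\[
\mathcal G:=\{|\chi-d|\le c(\sqrt{d\nu}+\nu)\}
\]
has probability at least $1-4e^{-\nu}$.

The density of $WU/\|WU\|$ with respect to the uniform law, evaluated at that point, is $\tau^{-d}\|WU\|^n$. Its logarithm is at most $-d\log\tau+(\tau^2-1)\chi/2$, which is at most $\Lambda$ on $\mathcal G$. By Stirling's formula, the density of $\|G\|^2$ on $[b-1,b]$ is at least $n^{-c'}$ for a constant $c'$. Hence, on $\mathcal G$, the likelihood ratio of $\tilde Z$ to $G$ is at most $n^{c'}e^\Lambda$. Choose $\vartheta=h-\Lambda-(c'+1)\log n$, which does not depend on $s$. Then $\Pr\{\mathcal G\cap\mathcal E(s,\tilde Z)\}\le1/n$. Since $\|\tilde Z\|^2\le b$, it follows from~\eqref{eq:dens} that
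\[
e(a,b)\ge\Pr\Big\{\mathcal G,\ \frac{\ip{x_J}{\tilde Z}}{(P+1)\sqrt{n\rV_0}}\le-t(a,b)-\frac{\Lambda+c\log n}{\sqrt{n\rV_0}}\Big\}-\frac1n.
\]
Because $W$ is symmetric,
\[
\frac{\ip{x_j}{\tilde Z}}{(P+1)\sqrt{n\rV_0}}=\frac{\varrho}{\sqrt n\,\|WU\|}\cdot\tau_j\cdot\sqrt n\,\Big\langle\frac{Wx_j}{\|Wx_j\|},U\Big\rangle.
\]
The last factor is symmetric with tail function $\rQ_n$. We may assume that $\omega$ is smaller than any fixed constant, since otherwise the claim is trivial for large $c$. The first factor is then $1+O(\omega+\sqrt{(\log n)/n})$ on $\mathcal G$. Replace it by its less favorable bound, remove $\mathcal G$ at a cost of $4e^{-\nu}$, and apply~\eqref{eq:gauss}.
\end{proof}

\section{Proof of the Cost of a Finite Ensemble (Theorem~\ref{th:size})}\label{sec:p2}
Write $L=(n\rho^*-k)/\sqrt n$ and $L_\varepsilon=\sqrt{\rV_{\rm sp}}\,\rQ^{-1}(\varepsilon)>0$.

\subsection{Achievability Proof}
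Since $k^*$ is nondecreasing in $K$, it suffices to treat $K\le n$. Put $\delta=\sqrt n/K+(\log n)/\sqrt n$ and $k=\lfloor\bar k-c'\delta\sqrt n\rfloor$, so that $L\ge L_\varepsilon+c'\delta$. We choose large constants $\kappa$, $c'$ and $K_0$, in this order. For $K\ge K_0$ we have $k\in\calK_n$, and we use the plain ensemble.

If $K\ge\kappa\sqrt n$, the term $c\delta$ in~\eqref{eq:plain} is at most $\varepsilon/2$. Since $\rQ^{-1}$ is Lipschitz on $[\varepsilon/2,\varepsilon]$, we have $\varepsilon_1(L)\le\varepsilon-c\delta$ for large $c'$. Hence $\Pe\le\varepsilon$.

If $K_0\le K<\kappa\sqrt n$, take $l=\lceil\varepsilon K/4\rceil$ in Lemma~\ref{lem:ach}(c). The required margin is $O(\sqrt n/K)$, because $\sqrt n/K>1/\kappa$. By Lemma~\ref{lem:clt}, with probability at least $1-\varepsilon/4$ we have $(A,B)\in\calT$ and $t(A,B)\ge\rR L/\sqrt{\rV_0}-c$. This margin suffices for large $c'$. Hence $\Pe\le\varepsilon/2+c/K_0\le\varepsilon$.

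For $K<K_0$, the upper bound in~\eqref{eq:size} is trivial once $c_2\ge\rho^*K_0$.

\subsection{Converse Proof}
Suppose that an ensemble of size at most $K$ has $\Pe\le\varepsilon$. We must show that
\begin{equation}\label{eq:goal}
L\ge L_\varepsilon+c_1\frac{\sqrt n}K-c_2\frac{\log n}{\sqrt n}.
\end{equation}
If $k<n\rho^*/2$, this holds with $c_1\le\rho^*/4$. If $k>n\rho^*+n^{2/3}$, then with probability $1-o(1)$ we have $A\ge k\sigma^2-k^{3/5}$ and $|B-n|\le w\sqrt{n\log n}$. On this event $t(A,B)\le-n^{1/7}$, and~\eqref{eq:base} contradicts $\Pe\le\varepsilon$. So we may assume $k\in\calK_n$. By~\eqref{eq:clt} and~\eqref{eq:base}, $L\ge L_\varepsilon-c\log n/\sqrt n$, which settles $K>n$. In the remaining cases we use Lemma~\ref{lem:con} with $d=K$ and $\calH$ equal to the set of all keys.

\emph{The case $\sqrt n\le K\le n$.} We may assume $L_\varepsilon/2\le L\le L_\varepsilon+1$. By Lemma~\ref{lem:clt}, there is a fixed compact interval $I\subset(0,\infty)$ such that $(A,B)\in\calT$ and $t(A,B)\in I$ with probability at least $1/4$. Take $\nu=\log n$ and $\tau=1+\lambda$, where $\lambda=\mu\sqrt n/K$ and $\mu\in(0,1)$. Then $\omega=O(n^{-1/2})$ and
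\[
\Lambda\le c(K\lambda^2+\log n)=c(\mu\lambda\sqrt n+\log n).
\]
There is $\eta>0$, depending only on $I$, such that $\rQ(t/\tau)\ge\rQ(t)+2\eta\lambda$ on $I$. For small fixed $\mu$, the lemma therefore gives
\[
e(a,b)\ge\rQ(t)+\eta\lambda-c\log n/\sqrt n\qquad\text{if }(a,b)\in\calT,\ t=t(a,b)\in I.
\]
Using~\eqref{eq:base} on the rest of $\calT$, we get $\varepsilon\ge\varepsilon_1(L)+\eta\lambda/4-c\log n/\sqrt n$. The mean value theorem gives~\eqref{eq:goal}.

\emph{The case $K_0\le K\le\delta_0\sqrt n$.} Put $\eta=(1/2-\varepsilon)/4$. Take $\nu=\min\{K,\log n\}$ and $\tau=\mu\sqrt n/K$, where $\delta_0\le\mu<1$, so that $\tau\ge1$. Then $\Lambda\le c\tau^2K=c\mu\tau\sqrt n$ and $\omega\le2\mu^2$. For small $\mu$ and large $K_0$, we obtain $e(a,b)\ge\rQ(t(a,b)/\tau)-\eta$ on $\calT$.

By Lemma~\ref{lem:clt}, with probability at least $1-\eta$ we have $(A,B)\in\calT$ and $t(A,B)\le\rR L/\sqrt{\rV_0}+c$. If the last bound were at most $\eta\tau$, we would have $\Pe\ge(1-\eta)(1/2-2\eta)>\varepsilon$. Hence
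\[
\rR L/\sqrt{\rV_0}>\eta\mu\sqrt n/K-c,
\]
which implies~\eqref{eq:goal} if the constant $\delta_0$ is small enough.

Finally, if $K<K_0$ or $\delta_0\sqrt n<K<\sqrt n$, apply the result for size $K_0$ or $\lceil\sqrt n\rceil$, respectively, and decrease $c_1$ by a constant factor.

\section{Proof of the Nearest Neighbor Bound (Theorem~\ref{th:nn})}\label{sec:p3}
Let $K'=\max\{K_n,\lceil\sqrt n\rceil\}=o(n)$, and draw $K'-K_n$ further independent codes for use in the argument. Choose $\Delta_n$ with $\Delta_n/\sqrt n\to\infty$ so slowly that $\Delta_n=o(n/\sqrt{K'})$ and $\Delta_n=o(\sqrt{n\log n})$. Put $a=k\sigma^2-\Delta_n$ and $b=n-\Delta_n$. Then $\Pr\{A\ge a,B\ge b\}\to1$, so it suffices to show that $e(a,b)\to1$ in probability.

Fix $s$ with $\|s\|^2=a$, and let $M$ be the number of codewords in its class. The inputs $x_1,\dots,x_{K'}$ for $s$ are independent and uniform on the sphere, and they are independent of the source codebooks. Take
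\[
z=-\sqrt b\,\frac{x_1+\dots+x_{K'}}{\|x_1+\dots+x_{K'}\|}.
\]
Fix $j$. The cosines between distinct inputs are uncorrelated, with mean zero and variance $1/n$. By Chebyshev's inequality, with probability $1-o(1)$ the cosine between $x_j$ and $-z$ is $\kappa=(1+o(1))/\sqrt{K'}$. The angle $\psi$ between $x_j$ and $x_j+z$ is then acute, and
\[
\sin^2\psi=\frac{b(1-\kappa^2)}{nP+b-2\kappa\sqrt{nPb}}.
\]
Given the inputs, each other channel codeword of the same class beats $x_j$ independently with a probability $p$. By~\eqref{eq:cap},
\[
\log p\ge-n\rC+(1+o(1))\,n\sqrt{\rV_0/K'}.
\]
A source codeword within distance $\sqrt{kD}$ of $s$ makes an angle at most $\arcsin\sqrt{kD/a}$ with $s$. By~\eqref{eq:cap}, this has a probability $\Psi$ satisfying
\[
\log\Psi\le\frac{k-1}2\log\frac{kD}a=-n\rC+O(\Delta_n).
\]
Thus the conditional probability that code $j$ decodes the correct index and meets the distortion level is at most $M\Psi(1-p)^{M-1}\le\Psi/p\to0$.

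Within each class $i$, the incorrect indices are equally likely to be decoded, given the source codebooks and the inputs. If there are any such indices, there are at least $M_i/2$. Hence the probability of meeting the distortion level through an incorrect index is at most $2\Psi$ per class, and the sum over classes tends to zero. The expected fraction of the original $K_n$ codes that fail on $(s,z)$ therefore tends to one, as required.

\appendix[Proof of Lemma~\ref{lem:slots}]
Say that a hypothesis $(m,z)$ \emph{claims} its $j$-th slot if key $j$ passes and $\ip{X_j(m)}z\ge-\alpha nP$. Call distinct messages $m,m'$ \emph{$j$-close} if $\ip{X_j(m)}{X_j(m')}\ge\alpha nP$. A \emph{cluster} is a sequence of hypotheses with distinct messages in which each member after the first claims a slot of an earlier member. We show that, for a suitable $r$, the following hold with probability tending to one.
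\begin{enumerate}
\item[(P1)] For every $m$ and every $z$ with $\|z\|^2\le(1+\alpha)n$, fewer than $r$ keys satisfy $\ip{X_j(m)}z<-\alpha nP$.
\item[(P2)] For every such $z$, fewer than $r$ pairs $(m,j)$ satisfy $\ip{X_j(m)}z\ge(1-3\alpha)nP$.
\item[(P3)] For every $\mathcal B\subseteq\calM$ with $1\le|\mathcal B|\le3n$, fewer than $2r|\mathcal B|$ pairs $(m,j)\in\mathcal B\times[1:K]$ are such that $m$ is $j$-close to a member of $\mathcal B$.
\item[(P4)] No cluster has $3n+1$ members.
\end{enumerate}

\emph{Proof of (P1) and (P2).} The ball $\|z\|^2\le(1+\alpha)n$ contains a net of radius $\frac\alpha2\sqrt{nP}$ with at most $e^{cn}$ points. Moving $z$ to the net changes each inner product by at most $\alpha nP/2$. By~\eqref{eq:cap} and~\eqref{eq:alpha}, there is $\gamma>0$ such that every net point $z'$ satisfies
\[
\Pr\{\ip{X_j(m)}{z'}\le-\alpha nP/2\}\le e^{-\gamma n},\qquad
\Pr\{\ip{X_j(m)}{z'}\ge(1-4\alpha)nP\}\le e^{-(\rC+\gamma)n}.
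\]
For the second bound, note that the event forces a squared cosine of at least $(1-4\alpha)^2P/(1+\alpha)>P/(1+P)$. Thus (P1) and (P2) fail with probabilities at most
\[
|\calM|e^{cn}(Ke^{-\gamma n})^r\qquad\text{and}\qquad e^{cn}\big(K|\calM|e^{-(\rC+\gamma)n}\big)^r.
\]
By~\eqref{eq:kraft}, both vanish for a large constant $r$.

\emph{Proof of (P3).} After decreasing $\gamma$, two given messages are $j$-close with probability at most $e^{-\gamma n}$. Suppose that (P3) fails for a set of $p$ messages. For each $j$, take a spanning forest of the $j$-closeness graph on this set and label its edges by $j$. A forest has at least half as many edges as non-isolated vertices. We therefore obtain $rp$ labeled edges that form a forest for each label.

For prescribed edges of this kind, the closeness events are independent. To see this, remove leaves one at a time and use rotational symmetry, noting that different labels involve different codewords. Hence (P3) fails with probability at most $\sum_{p\ge1}|\calM|^p(9n^2Ke^{-\gamma n})^{rp}$, which vanishes for large $r$.

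\emph{Proof of (P4).} Fix a slot $(j,y)$ and a message $m$. The only hypothesis with message $m$ that can claim this slot has $z=y-\hat X_j(m)$. Condition on $X_j(m)$, and suppose that $(m,z)$ is a hypothesis. Then $z$ is fixed, and the $\xi_{j'}$ with $j'\ne j$ are independent copies of $\sqrt{\beta\rV_0}\,\sqrt n\,U_1$. If $u=-g_m(\beta)-\xi_j$ is positive, \eqref{eq:ell} shows that key $j$ passes with probability at most $e^{-u}$. By~\eqref{eq:dens}, the conditional probability of a claim is therefore at most
\[
\min\{1,e^{g_m(\beta)+\xi_j}\}=\min\big\{1,\ n^{-5}e^{\imath(X_j(m);X_j(m)+z)-h(m)}\big\}.
\]
Since $\|X_j(m)+z-y\|\le n^{-1/2}$ and all these vectors have norm $O(\sqrt n)$, the information density here is within $O(1)$ of $\imath(X_j(m);y)$. By~\eqref{eq:rcu} and~\eqref{eq:kraft},
\begin{equation}\label{eq:false}
\Pr\{\text{a hypothesis with message $m$ claims }(j,y)\}\le cn^{-4}e^{-h(m)}.
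\end{equation}

There are at most $|\calM|n^{2n}$ choices for the first member of a cluster. Each further member is specified by the position of an earlier member, a key and a new message. The slot to be claimed is determined by the codewords of the earlier messages, and those of the new message are independent of them. Summing~\eqref{eq:false} over the new message with~\eqref{eq:kraft}, we find that (P4) fails with probability at most
\[
|\calM|\,n^{2n}\,(3n\cdot K\cdot cn^{-4})^{3n}\le|\calM|\,n^{-n}\to0.
\]

\emph{The assignment.} Assume (P1)--(P4). Call two distinct hypotheses $(m,z)$ and $(m',z')$ \emph{$j$-rivals} if they claim the same slot with key $j$. Then $m\ne m'$ and $\hat X_j(m)+z=\hat X_j(m')+z'$. Taking the inner product with $X_j(m')$ gives
\[
\ip{X_j(m')}{X_j(m)}+\ip{X_j(m')}z\ge nP+\ip{X_j(m')}{z'}-2\sqrt P\ge(1-2\alpha)nP.
\]
So either $m$ and $m'$ are $j$-close, or $(m',j)$ is one of the fewer than $r$ pairs that (P2) allows for $z$.

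We claim that every nonempty set $\mathcal W$ of hypotheses has a member that has rivals in $\mathcal W$ for fewer than $3r$ keys. Suppose not. Then every member has, for at least $2r$ keys $j$, a $j$-rival in $\mathcal W$ whose message is $j$-close to its own. Consider a cluster in $\mathcal W$ with at most $3n$ members, and let $\mathcal B$ be its set of messages. By (P3), some member has such a rival with a message outside $\mathcal B$, and this rival extends the cluster. Starting from one hypothesis, we reach a cluster with $3n+1$ members, contrary to (P4).

Now start from the finite set of all hypotheses, and repeatedly delete one that has remaining rivals for fewer than $3r$ keys. Assign each claimed slot to the claimant that is deleted last. A hypothesis loses a claimed slot only to a rival that was present when it was deleted, so it loses fewer than $3r$ slots. By (P1), it leaves unclaimed the slots of fewer than $r$ passing keys. This proves the lemma.

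\end{document}
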